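# An α-No-Regret Algorithm for Graphical Bilinear Bandits with the Optimal Gain over 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical bilinear bandit, a learner assigns one of $K$ arms in $\mathbb R^d$ to each node of a graph with $m$ edges and collects a noisy bilinear reward on every edge. The known polynomial-time algorithms have $\alpha$-regret $\tilde O(d^2\sqrt{mT})$ for a factor whose worst-case value is $\frac{1+\gamma}{2}$, where $\gamma\in[0,1]$ depends on the instance. We give a polynomial-time algorithm whose factor is never smaller than theirs and is always at least $\frac{1+\gamma}{2}+\frac{1-\gamma}{24K^{1/3}}$. Under the Unique Games Conjecture, this gain is optimal up to an absolute constant. The leading term of the regret also drops to $O(d\sqrt{mT\log(KT)})$, which is optimal up to the logarithm. As a by-product, under the same conjecture, the approximation threshold of maximum graph homomorphism with $K$-vertex targets is $\frac12+\Theta(K^{-1/3})$.

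## 1 Introduction

When the antennas of a cellular network or the turbines of a wind farm are tuned centrally, the value of a setting for one unit depends on the settings of nearby units. Graphical bilinear bandits [Rizk et al., 2021] model this situation. Agents are the nodes of a graph, each is given an arm, and each pair of neighbors produces a reward that is an unknown bilinear function of their two arms.

Finding the best joint arm is NP-hard even when this function is known. An efficient learner is therefore compared with a fraction $\alpha$ of the optimum. Rizk et al. [2022] obtained sublinear $\alpha$-regret by cutting the graph in two and playing one arm on each side. Their factor can be as low as $1/2$, and they suggested using three or more pieces as an extension. Since any loss in $\alpha$ costs a reward linear in the horizon, we ask how large $\alpha$ can be.

**Contribution.** Section 2 recalls the model and the known guarantee. In Section 3 we compute three partitions of the graph, two with two pieces and one with three, before seeing any reward. For every reward matrix, one of them supports a joint arm worth at least
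$$\alpha_K=\frac{1+\gamma}{2}+\frac{1-\gamma}{24K^{1/3}}$$
times the optimum. Learning over these partitions gives our main result, Theorem 3.3, which also improves the dependence of the regret on $d$. Section 4 shows that the order of the gain is optimal under the Unique Games Conjecture, and that the leading term of the regret is unconditionally optimal up to a logarithm. Section 5 compares the guarantees. Proofs are in the appendices.

**Related work.** The only earlier regret bounds that we know for this model are those of Rizk et al. [2022]. Our learning step is phased elimination [Lattimore and Szepesvári, 2020, Chapter 22]. It is combined with a discretization of the arms, which Jang et al. [2021] used to obtain the rate $d^{3/2}\sqrt T$ for a single bilinear bandit.

With a known symmetric $0/1$ matrix, the problem becomes maximum graph homomorphism. The best general factor we know for it is $\frac12+\Omega(1/(K\log K))$, due to Langberg et al. [2006]. They also gave evidence against a constant gain over $1/2$, based on an average-case subgraph isomorphism problem. Färnqvist et al. [2008] transfer Max-Cut and Max-$k$-Cut algorithms to fixed target graphs. For each fixed matrix, Raghavendra [2008] and Raghavendra and Steurer [2009] identify the Unique Games threshold with an integrality gap. They do not evaluate this gap, and their rounding is not polynomial in $K$.

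Our algorithm uses the rounding of Goemans and Williamson [1995] on a relaxation close to that of Frieze and Jerrum [1997]. The exponent $1/3$ comes from the Lovász theta function of complements of triangle-free graphs. The upper bound on this function is due to Kashin and Konyagin [1981], and the matching construction to Alon [1994]. Balla et al. [2023] use such bounds to find large cuts. Our hardness proof follows the reduction of Khot et al. [2007], with Alon's graph as the target. Its analysis combines an inequality of Dinur et al. [2009] with a weighted form of the stability argument of Füredi [2015].

## 2 Problem setting

Let $\mathcal G=(V,E)$ be a directed graph with $n$ nodes and $m>0$ edges, without loops or repeated edges, such that $(i,j)\in E$ implies $(j,i)\in E$. Let $\mathcal X\subset\mathbb R^d$ be a set of $K\ge2$ arms. In round $t$ the learner picks a joint arm $\mathbf x_t=(x_t^{(i)})_{i\in V}\in\mathcal X^n$ and observes
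$$y_t^{(i,j)}=x_t^{(i)\top}\mathbf M_\star x_t^{(j)}+\eta_t^{(i,j)},\qquad (i,j)\in E.$$

As in Rizk et al. [2022], we assume $\|x\|_2\le L$, $\|\mathbf M_\star\|_F\le S$ and $0\le x^\top\mathbf M_\star x'\le LS$ for all $x,x'\in\mathcal X$. Each noise variable is centered and $\sigma$-sub-Gaussian given the past, with the edges of a round taken in some fixed order. Their confidence sets rest on the same assumption.

Write $W(x,x')=\frac12(x^\top\mathbf M_\star x'+x'^\top\mathbf M_\star x)$. Since $E$ is symmetric, the expected global reward is
$$f(\mathbf x)=\sum_{(i,j)\in E}W(x^{(i)},x^{(j)}).$$
Let $\mathrm{OPT}=\max f$, which we assume positive, and define
$$R_\alpha(T)=\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}-f(\mathbf x_t)\big),\qquad \gamma=\frac{m\min_{x}W(x,x)}{\mathrm{OPT}}\in[0,1].$$

**The known guarantee.** The *greedy $k$-partition* scans the nodes and puts each in the first piece that contains the fewest of its earlier neighbors. At most a fraction $1/k$ of the edges between a node and earlier nodes stay inside a piece. So at least $(1-1/k)m$ edges join distinct pieces.

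Let $m_1,m_2$ count the edges inside the two pieces of the greedy 2-partition. Consider the allocations of one arm to each piece. Let $\epsilon\cdot\mathrm{OPT}$ be the amount by which the best of them exceeds the allocation of a pair maximizing $W$. The two theorems of Rizk et al. [2022] give
$$R_\alpha(T)\le\tilde O\Big((\sigma d^2+S\sqrt\lambda)\sqrt{Tm\max(2,(LS)^2)}\Big)+LSm\Big\lceil d^2\log_2\frac{TmL^2}{\lambda\delta}\Big\rceil\tag{1}$$
with probability $1-\delta$, where $\lambda$ is a regularization parameter. Their factors are, respectively,
$$\alpha_1=\frac{1+\gamma}2\qquad\text{and}\qquad\alpha_2=1-\frac{m_1+m_2}{m}(1-\gamma)+\epsilon .$$

**The linear form.** Put $\theta_\star=\mathrm{vec}(\mathbf M_\star)$ and $\phi(\mathbf x)=\sum_{(i,j)\in E}\mathrm{vec}(x^{(i)}x^{(j)\top})\in\mathbb R^{d^2}$. The global reward $y_t=\sum_{(i,j)\in E}y_t^{(i,j)}$ equals $\langle\phi(\mathbf x_t),\theta_\star\rangle$ plus a conditionally $\sigma\sqrt m$-sub-Gaussian noise. Our algorithm uses only $y_t$.

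**Homomorphisms.** For a simple graph $H$ and a map $\psi:V\to V(H)$, let $\mathrm{val}_H(\psi)$ be the fraction of edges of $\mathcal G$ that $\psi$ sends to edges of $H$. Set $\mathrm{val}_H(\mathcal G)=\max_\psi\mathrm{val}_H(\psi)$. We also write $H$ for the adjacency matrix. Throughout, $\rho=K^{-1/3}$.

## 3 Three partitions for Graphical Bilinear Bandits

Suppose for intuition that $\gamma=0$. Call a pair of arms *heavy* if its reward is a little more than $3/4$ of the largest one. If three arms are pairwise heavy, placing them on the greedy 3-partition already beats $1/2$.

Otherwise the heavy pairs form a triangle-free graph. If the optimal joint arm often uses pairs that are not heavy, then $\mathrm{OPT}$ is small and the greedy cut beats $1/2$. In the remaining case, most of $\mathcal G$ maps to a triangle-free graph on $K$ vertices. This forces a large cut, which we can find without knowing the map or its target.

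To make this precise, let
$$h_K(\mathcal G)=\max\{\mathrm{val}_H(\mathcal G):H\text{ triangle-free on }K\text{ vertices}\},\qquad g(t)=\min\Big\{1,\frac{1-t}{1+\rho}\Big\}.$$

> **Algorithm 1: Three-Partitions**$(\mathcal G,K,\delta)$
>
> 1. Let $\mathcal P_1$ and $\mathcal P_2$ be the greedy 2-partition and the greedy 3-partition.
> 2. Maximize $\frac1m\sum_{(i,j)\in E}g(\langle v_i,v_j\rangle)$ over unit vectors $v_i\in\mathbb R^n$, to additive accuracy $\xi=\rho/400$. This is a semidefinite program.
> 3. Draw $\lceil\ln(2/\delta)/\xi\rceil$ independent uniform hyperplanes through the origin. Each splits the $v_i$ in two. Let $\mathcal P_3$ be the largest of the resulting cuts.

**Proposition 3.1.** *With probability at least $1-\delta/2$, the fraction of edges cut by $\mathcal P_3$ is at least $(\frac12+0.3\rho)\,h_K(\mathcal G)$.*

For $\mathcal Y\subseteq\mathcal X$, let $\mathcal A(\mathcal Y)$ be the set of joint arms in $\mathcal Y^n$ that are constant on each piece of one of the three partitions. It has at most $3|\mathcal Y|^3$ elements.

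**Proposition 3.2.** *On the event of Proposition 3.1, for every $\mathbf M_\star$,*
$$\max_{\mathbf x\in\mathcal A(\mathcal X)}f(\mathbf x)\ge\max\{\alpha_2,\alpha_K\}\,\mathrm{OPT}.$$

What remains is a linear bandit with polynomially many arms. Call a distribution $\pi$ on a finite set $\mathcal A$ of joint arms a *sparse design* if:

- its support has at most $8d^2$ elements;
- for $\mathbf V=\sum_{\mathbf x}\pi(\mathbf x)\phi(\mathbf x)\phi(\mathbf x)^\top$ and every $\mathbf x\in\mathcal A$, the vector $\phi(\mathbf x)$ is in the range of $\mathbf V$ and $\phi(\mathbf x)^\top\mathbf V^+\phi(\mathbf x)\le18d^2$.

Appendix B explains how to compute one in polynomial time.

> **Algorithm 2: Elimination over three partitions**
>
> Run Algorithm 1. Let $\mathcal X'$ be a maximal subset of $\mathcal X$ with pairwise distances greater than $1/(2T)$. Set $\mathcal A_1=\mathcal A(\mathcal X')$, $K'=|\mathcal X'|$ and $\Lambda=\ln(12K'^3T/\delta)$.
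>
> For $\ell=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Set $e_\ell=2^{-\ell}mLS$ and $N_\ell=36\sigma^2d^2m\Lambda/e_\ell^2$. Compute a sparse design $\pi_\ell$ on $\mathcal A_\ell$.
> 2. Play each $\mathbf x$ in its support $\lfloor N_\ell\pi_\ell(\mathbf x)\rfloor+1$ times.
> 3. Estimate $f$ on $\mathcal A_\ell$ by least squares from the global rewards of this phase.
> 4. Let $\mathcal A_{\ell+1}$ contain the elements of $\mathcal A_\ell$ whose estimate is within $2e_\ell$ of the largest.

**Theorem 3.3.** *Algorithm 2 runs in time polynomial in $n,K,d,T$ and $\log(1/\delta)$. Let*
$$\alpha=\max\Big\{\alpha_2,\ \frac{1+\gamma}{2}+\frac{1-\gamma}{24K^{1/3}}\Big\}.$$
*With probability at least $1-\delta$,*
$$R_\alpha(T)\le192\,\sigma d\sqrt{mT\ln\frac{12K'^3T}{\delta}}+65\,LSmd^2,\qquad\text{where }K'\le\min\{K,(1+4LT)^d\}.$$

The learner needs to know neither $\gamma$ nor $\alpha$. The first term is $\tilde O(\sigma d\sqrt{mT})$ when $K$ is polynomial in $d$, and $\tilde O(\sigma d^{3/2}\sqrt{mT})$ for every $K$. The corresponding term of (1) has order $\sigma d^2\sqrt{mT}$.

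## 4 Optimality of the algorithm

*Could more pieces, or a different method, give a larger factor?* We show that they could improve only the constant $1/24$.

A *unique game* is a bipartite multigraph with a permutation $\pi_{uv}$ of $[Q]=\{1,\dots,Q\}$ on each edge $(u,v)$. A labeling $l$ of the vertices by $[Q]$ satisfies this edge if $\pi_{uv}(l(v))=l(u)$. The value of the game is the largest fraction of edges that a labeling satisfies.

The Unique Games Conjecture (UGC) of Khot [2002] states that for every $\zeta\in(0,1/2)$ there is a $Q$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A proof has been announced [OpenAI, 2026]. We keep the conjecture as an explicit hypothesis.

**Proposition 4.1.** *Assume the UGC. There are absolute constants $C_1,K_0$ such that for every $K\ge K_0$ there is a graph $H$ on $K$ vertices with the following property. For every sufficiently small $\eta>0$, it is NP-hard to distinguish, among graphs $\mathcal G$ as in Section 2,*
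$$\mathrm{val}_H(\mathcal G)\ge1-\eta\qquad\text{from}\qquad\mathrm{val}_H(\mathcal G)\le\tfrac12+C_1K^{-1/3}.$$

Now take $\mathcal X$ to be the canonical basis and $\mathbf M_\star$ to be the adjacency matrix of an arbitrary target graph. Enumerating $\mathcal A(\mathcal X)$ gives a randomized $(\frac12+\frac1{24}K^{-1/3})$-approximation for maximum graph homomorphism, by Proposition 3.2. Under the UGC, the threshold of that problem is thus $\frac12+\Theta(K^{-1/3})$.

For learners, Proposition 4.1 has the following consequence.

**Theorem 4.2.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $C$ such that the following holds for all sufficiently large $K$. Let $\mathcal X$ be the canonical basis of $\mathbb R^K$, let $\gamma_0\in[0,1)$ be rational, let $\eta,c>0$, and set*
$$\alpha=\frac{1+\gamma}2+C\,\frac{1-\gamma}{K^{1/3}}.$$
*There is a matrix $\mathbf M_\star$ for which no learner running in time $\mathrm{poly}(n,T)$ achieves $R_\alpha(T)\le\mathrm{poly}(n)\,T^{1-c}$ with probability $2/3$ for all $T$ and all graphs with $|\gamma-\gamma_0|\le\eta$. This holds even if the learner knows $\mathbf M_\star$.*

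*Could the regret be smaller?* The next bound needs no complexity assumption, and it allows the learner to use the reward of every edge.

**Theorem 4.3.** *Let $\mathcal X$ be the canonical basis of $\mathbb R^d$ with $d\ge7$, and let the noises be independent $\mathcal N(0,\sigma^2)$. For every graph, horizon and learner, there is a matrix satisfying the assumptions of Section 2 with $L=1$ such that, for all $\alpha\ge1/2$,*
$$\mathbb E R_\alpha(T)\ge\min\Big\{\frac{SmT}{16},\ \frac{\sigma d\sqrt{mT}}{128}\Big\}.$$

## 5 Influence of the problem parameters on the guarantees

The table collects the worst-case guarantees, omitting logarithmic factors in the regret. All entries are proved bounds, and we report no experiments.

| | Rizk et al. [2022] | Theorem 3.3 | Limit |
|---|---|---|---|
| $\alpha-\frac{1+\gamma}2$ | $0$ | $\frac1{24}(1-\gamma)K^{-1/3}$ | $C(1-\gamma)K^{-1/3}$ (Theorem 4.2) |
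| Leading regret term, $K=d$ | $\sigma d^2\sqrt{mT}$ | $\sigma d\sqrt{mT}$ | $\sigma d\sqrt{mT}$ (Theorem 4.3) |
| Leading regret term, any $K$ | $\sigma d^2\sqrt{mT}$ | $\sigma d^{3/2}\sqrt{mT}$ | not determined here |

The third piece is necessary. Let $\mathcal G$ be complete on $K$ nodes, let $\mathcal X$ be the canonical basis of $\mathbb R^K$, and let $\mathbf M_\star=\mathbf 1\mathbf 1^\top-\mathbf I$. Then $\gamma=0$ and $\mathrm{OPT}=m=K(K-1)$. A joint arm using two arms earns at most
$$\frac{K^2}2=\Big(\frac12+\frac1{2(K-1)}\Big)\mathrm{OPT}.$$
For $K\ge44$ this is less than $\alpha_K\mathrm{OPT}$. Every algorithm that plays two arms per round, including both algorithms of Rizk et al. [2022], then has linear $\alpha_K$-regret. On the same instance, $\mathcal A(\mathcal X)$ contains a joint arm worth at least $\frac23\mathrm{OPT}$.

## 6 Conclusion & discussions

Three partitions, chosen without any knowledge of the rewards, give a gain of order $(1-\gamma)K^{-1/3}$ over $\frac{1+\gamma}2$. Under the hypotheses of Theorem 4.2, no efficient learner has a worst-case gain of larger order.

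We have not determined the best constant in this gain. Our hard instances also have $d=K$, so a larger gain may be possible when $d$ is much smaller than $K$. Finally, for exponentially many arms, our upper and lower regret bounds differ by a factor $\sqrt d$.

## A Proof of Proposition 3.1 and Proposition 3.2

The following lemma is a form of the Kashin–Konyagin bound. We include a trace argument, as in Balla et al. [2020], to fix the constant.

**Lemma A.1.** *If $H$ is triangle-free on $K$ vertices, there are unit vectors $(u_a)_{a\in V(H)}$ with $\langle u_a,u_b\rangle\le-\rho$ on every edge $ab$.*

*Proof.* We may assume that $H$ has an edge. We use two characterizations of $\vartheta=\vartheta(\overline H)$.

- It is the least $\vartheta\ge2$ for which there are unit vectors with inner product $-1/(\vartheta-1)$ on every edge of $H$ [Karger et al., 1998].
- It is the maximum of $\lambda_{\max}(\mathbf Y)$ over positive semidefinite $\mathbf Y$ with unit diagonal that vanish on distinct nonadjacent pairs [Lovász, 1979].

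For such a $\mathbf Y$, the matrix $\mathbf Y-\mathbf I$ is supported on the edges of $H$. As $H$ has no triangle, $\mathrm{tr}\big((\mathbf Y-\mathbf I)^3\big)=0$. All eigenvalues of $\mathbf Y-\mathbf I$ are at least $-1$, so $(\vartheta-1)^3\le K-1$. Hence $1/(\vartheta-1)\ge\rho$. ∎

### A.1 Proof of Proposition 3.1

Write $h=h_K(\mathcal G)$. Mapping the greedy cut to a single edge shows that $h\ge1/2$.

Let $H$ and $\psi$ attain $h$, and take $v_i=u_{\psi(i)}$ from Lemma A.1. Then $g(\langle v_i,v_j\rangle)=1$ on a fraction $h$ of the edges, and $g\ge0$ on the others. So the optimum of the semidefinite program is at least $h$.

A uniform hyperplane separates two unit vectors of inner product $t$ with probability $\arccos(t)/\pi$. We claim that
$$\frac{\arccos t}{\pi}\ge\Big(\frac12+\frac\rho\pi\Big)g(t)\qquad\text{for }t\in[-1,1].\tag{2}$$

- If $t\ge0$, concavity of $\arccos$ on $[0,1]$ gives $\frac{\arccos t}\pi\ge\frac{1-t}2=\frac{1+\rho}2g(t)$.
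- If $t=-s$ with $0\le s\le\rho$, then $\frac{\arccos t}\pi\ge\frac12+\frac s\pi$. The ratio $(\frac12+\frac s\pi)/(1+s)$ decreases in $s$, so $\frac12+\frac s\pi\ge(\frac12+\frac\rho\pi)\frac{1+s}{1+\rho}$.
- If $t\le-\rho$, then $g(t)=1$ and $\frac{\arccos t}\pi\ge\frac12+\frac\rho\pi$.

Let $Z\in[0,1]$ be the fraction of edges cut by one hyperplane. By (2), $\mathbb EZ\ge(\frac12+\frac\rho\pi)h-\xi$. Since $Z\in[0,1]$, we have $\mathbb P(Z\ge\mathbb EZ-\xi)\ge\xi$. So with probability at least $1-\delta/2$, the best trial cuts a fraction at least $(\frac12+\frac\rho\pi)h-2\xi$. The proposition follows because $(\frac1\pi-0.3)\rho h\ge0.009\rho\ge2\xi$. ∎

### A.2 Proof of Proposition 3.2

Let $w_0=\min_xW(x,x)=\gamma\,\mathrm{OPT}/m$ and $w_1=\max W\ge\mathrm{OPT}/m$.

*The factor $\alpha_2$.* A pair maximizing $W$, placed on $\mathcal P_1$, earns at least
$$(m-m_1-m_2)w_1+(m_1+m_2)w_0\ge(\alpha_2-\epsilon)\,\mathrm{OPT}.$$
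By the definition of $\epsilon$, the best allocation on $\mathcal P_1$ earns at least $\alpha_2\mathrm{OPT}$.

*The factor $\alpha_K$.* If $w_1=w_0$, every constant joint arm is optimal and we are done. Otherwise set
$$\overline W=\frac{W-w_0}{w_1-w_0},\qquad \bar f(\mathbf x)=\frac1m\sum_{(i,j)\in E}\overline W(x^{(i)},x^{(j)}).$$
Then $\max\overline W=1$ and $\overline W(x,x)\ge0$ for all $x$. The other entries of $\overline W$ may be negative, which does not affect the argument.

Let $\bar f_\star=\max\bar f\le1$, let $b=\max_{\mathcal A(\mathcal X)}\bar f$, and let $a=\frac12+\frac\rho{24}$. It suffices to prove $b\ge a\bar f_\star$. Indeed, $f=mw_0+m(w_1-w_0)\bar f$, so this inequality gives
$$\max_{\mathcal A(\mathcal X)}f\ge\gamma\,\mathrm{OPT}+a(1-\gamma)\mathrm{OPT}=\alpha_K\mathrm{OPT}.$$

Put $\tau=\frac32a=\frac34+\frac\rho{16}<1$. Let $H$ be the graph on $\mathcal X$ that joins distinct arms when $\overline W(x,x')>\tau$.

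**Case 1: $\overline W(x,x)>\tau$ for some $x$.** The constant joint arm gives $b>\tau\ge a\bar f_\star$.

**Case 2: $H$ contains a triangle.** Place its three arms on the pieces of $\mathcal P_2$. Edges inside a piece contribute nonnegatively, so $b\ge\frac23\tau=a\ge a\bar f_\star$.

**Case 3: neither holds.** An optimal joint arm sends at most a fraction $h=h_K(\mathcal G)$ of the edges to edges of $H$. All other edges have $\overline W\le\tau$. Therefore
$$\bar f_\star\le\tau+(1-\tau)h.$$
Placing a pair with $\overline W=1$ on $\mathcal P_1$ gives $b\ge\frac12$. Placing it on $\mathcal P_3$ gives $b\ge\frac12(1+0.6\rho)h$. Hence
$$\bar f_\star\le2b\Big(\tau+\frac{1-\tau}{1+0.6\rho}\Big)=2b\Big(1-\rho\cdot\frac{0.6(4-\rho)}{16(1+0.6\rho)}\Big).$$
Since $K\ge2$, we have $\rho<0.8$. The product $(4-\rho)(12+\rho)$ decreases in $\rho$, so
$$\frac{0.6(4-\rho)(12+\rho)}{16}\ge1.536>1.48\ge1+0.6\rho.$$
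It follows that $\bar f_\star\le2b\big(1-\frac\rho{12+\rho}\big)=b/a$. ∎

## B Proof of Theorem 3.3 and Theorem 4.3

### B.1 Proof of Theorem 3.3

*Sparse designs.* Let $D=d^2$. We use two known polynomial-time procedures.

1. For finitely many vectors $\phi\in\mathbb R^D$, one can compute a distribution $\pi_0$ whose second-moment matrix $\mathbf V_0$ has their span as its range and satisfies $\phi^\top\mathbf V_0^+\phi\le2D$ for each of them. This is an approximate Kiefer–Wolfowitz design [Todd, 2016, Chapter 3].
2. For vectors $z_i\in\mathbb R^{D+1}$, one can compute weights $s_i\ge0$, at most $4(D+1)$ of them nonzero, with $\sum z_iz_i^\top\preceq\sum s_iz_iz_i^\top\preceq9\sum z_iz_i^\top$ [Batson et al., 2012].

Apply the second procedure to $z_{\mathbf x}=\sqrt{\pi_0(\mathbf x)}\,(\phi(\mathbf x),1)$. The last diagonal entry gives $1\le\sum s_{\mathbf x}\pi_0(\mathbf x)\le9$. So the distribution $\pi$ proportional to $s_{\mathbf x}\pi_0(\mathbf x)$ satisfies $\mathbf V\succeq\mathbf V_0/9$. Since $4(D+1)\le8D$, it is a sparse design. Every other step of Algorithm 2 also takes polynomial time.

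*Discretization.* A volume comparison gives $K'\le(1+4LT)^d$. Every arm is within $1/(2T)$ of $\mathcal X'$. Moving both arms of an edge by this distance changes its expected reward by at most $LS/T$. Let $\mathbf x^\circ$ maximize $f$ on $\mathcal A_1$. By Propositions 3.1 and 3.2, with probability at least $1-\delta/2$,
$$f(\mathbf x^\circ)\ge\alpha\,\mathrm{OPT}-mLS/T.\tag{3}$$

*Concentration.* Condition on the history before phase $\ell$. The joint arms of the phase are then fixed, and their Gram matrix $\mathbf V_\ell$ dominates $N_\ell$ times the design matrix.

For $\mathbf x\in\mathcal A_\ell$, the estimation error is a fixed linear combination of the global noises. Its squared coefficients sum to $\phi(\mathbf x)^\top\mathbf V_\ell^+\phi(\mathbf x)\le18d^2/N_\ell$. The error is therefore sub-Gaussian with variance proxy
$$\frac{18\sigma^2md^2}{N_\ell}=\frac{e_\ell^2}{2\Lambda}.$$
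It exceeds $e_\ell$ in absolute value with probability at most $2e^{-\Lambda}$. There are at most $T$ phases and $3K'^3$ joint arms. So with probability at least $1-\delta/2$, all errors in every completed phase $\ell$ are at most $e_\ell$.

*Regret.* On this event $\mathbf x^\circ$ is never eliminated, and each element of $\mathcal A_{\ell+1}$ has value within $4e_\ell$ of $f(\mathbf x^\circ)$. A round of phase $\ell$ thus loses at most $8e_\ell$ against $\mathbf x^\circ$. This also holds for $\ell=1$, since $0\le f\le mLS$.

Phase $\ell$ lasts at most $\min\{T,N_\ell+8d^2\}$ rounds. With $\Phi=36\sigma^2d^2m\Lambda$, we obtain
$$\sum_{t=1}^T\big(f(\mathbf x^\circ)-f(\mathbf x_t)\big)\le64d^2\sum_\ell e_\ell+8\sum_\ell\min\Big\{e_\ell T,\frac\Phi{e_\ell}\Big\}\le64LSmd^2+32\sqrt{\Phi T}.$$
For the last step, split the second sum at $e_\ell=\sqrt{\Phi/T}$. Each part is a geometric series with sum at most $2\sqrt{\Phi T}$. Adding the loss $mLS$ from (3) proves the theorem. ∎

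### B.2 Proof of Theorem 4.3

Let $N=\binom d2\ge21$ and $\Delta=\min\{S/2,\ \frac\sigma8\sqrt{N/(mT)}\}$. For each unordered pair $\{x,x'\}$ of distinct basis vectors, count the (round, edge) couples in which the edge carries these two arms. The counts sum to at most $mT$. Under the zero matrix, some pair therefore has a count $Z$ with $\mathbb E_0Z\le mT/N$.

For this pair, take $\mathbf M_\star=\Delta(xx'^\top+x'x^\top)$, which satisfies the assumptions. By the chain rule, the laws of the history under the two matrices satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\star)=\frac{\Delta^2\,\mathbb E_0Z}{2\sigma^2}\le\frac1{128}.$$
By Pinsker's inequality, their total variation distance is at most $1/16$. Hence $\mathbb E_\star Z\le mT(\frac1N+\frac1{16})\le mT/8$.

The learner's expected total reward is $\Delta\,\mathbb E_\star Z$, while the greedy cut shows that $\mathrm{OPT}\ge\Delta m/2$. For $\alpha\ge1/2$ this gives
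$$\mathbb E_\star R_\alpha(T)\ge\frac{\Delta mT}4-\frac{\Delta mT}8=\frac{\Delta mT}8.$$
The bound $\sqrt N\ge d/2$ completes the proof. ∎

## C Proof of Proposition 4.1 and Theorem 4.2

We rely on two published results.

**Fact C.1** [Alon, 1994]. *There is a constant $C_0$ with the following property. For every large $q=2^{3j}$ with $3\nmid j$, there is a regular triangle-free graph $H$ on $[q]$ whose random-walk matrix $\mathbf A$ has all eigenvalues but the top one at most $C_0q^{-1/3}$ in absolute value.*

Equip $[q]^Q$ with the uniform measure, and expand functions on it in a product orthonormal basis whose one-dimensional factors include the constant $1$. The influence $I_i^{\le k}(F)$ is the sum of the squared coefficients of the basis functions that depend on coordinate $i$ and on at most $k$ coordinates in all. It is convex in $F$. If $F$ takes values in $[0,1]$, each influence is at most $1$ and $\sum_iI_i^{\le k}(F)\le k$.

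Let $\Gamma_r(\mu,\mu')$ be the probability that two jointly Gaussian standard variables of correlation $r$ lie below their quantiles of orders $\mu$ and $\mu'$, respectively.

**Fact C.2** [Dinur et al., 2009, Theorem 3.1 in the arXiv version]. *Let $\mathbf A$ be a symmetric Markov matrix on $[q]$ whose eigenvalues other than the top one have largest absolute value $r<1$. For every $\varepsilon>0$ there are $\kappa>0$ and $k\in\mathbb N$, independent of $Q$, with the following property. If $F,F':[q]^Q\to[0,1]$ have means $\mu,\mu'$ and $\min\{I_i^{\le k}(F),I_i^{\le k}(F')\}<\kappa$ for all $i$, then*
$$\Gamma_{-r}(\mu,\mu')-\varepsilon\le\langle F,\mathbf A^{\otimes Q}F'\rangle\le\Gamma_r(\mu,\mu')+\varepsilon.$$

### C.1 Two lemmas

The first lemma says that under a distribution close to a product, a triangle-free graph weighs little more than a cut.

**Lemma C.3.** *Let $H$ be triangle-free on $[q]$, let $\mu$ be a distribution on $[q]$, and let $P$ be a symmetric distribution on $[q]^2$. Suppose that, for some $\beta\ge0$,*
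$$|P_{ab}-\mu_a\mu_b|\le\tfrac13\mu_a\mu_b+\beta\qquad\text{for all }a,b.$$
*Then some $Y\subseteq[q]$ satisfies $\sum_{a,b}H_{ab}P_{ab}\le2P(Y^c\times Y)+q^2\beta$.*

*Proof.* Let $Y$ be a neighborhood $N_H(a)$ of largest $\mu$-measure. It is an independent set, since $H$ is triangle-free. Let $I$ be the set of adjacent ordered pairs in $Y^c\times Y^c$, and let $J$ be the set of nonadjacent pairs in $Y^c\times Y$. With $\nu=\mu\otimes\mu$, the choice of $Y$ gives
$$\nu(I)+\mu(Y^c)\mu(Y)-\nu(J)=\sum_{a\notin Y}\mu_a\,\mu(N_H(a))\le\mu(Y^c)\mu(Y).$$
So $\nu(I)\le\nu(J)$. By the symmetry of $P$,
$$\sum_{a,b}H_{ab}P_{ab}-2P(Y^c\times Y)=P(I)-2P(J)\le\tfrac43\nu(I)-\tfrac43\nu(J)+(|I|+2|J|)\beta\le q^2\beta.\qquad∎$$

From now on, $H$ and $\mathbf A$ are as in Fact C.1, with $q$ larger than an absolute constant. The number $r\le C_0q^{-1/3}$ is as in Fact C.2, and $\kappa,k$ are given by that fact for $\varepsilon=q^{-3}$.

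**Lemma C.4.** *Let $F_1,\dots,F_q:[q]^Q\to[0,1]$ sum to $1$ pointwise, and suppose that $I_i^{\le k}(F_a)<\kappa$ for all $i,a$. Then*
$$\sum_{a,b}H_{ab}\langle F_a,\mathbf A^{\otimes Q}F_b\rangle\le\frac{1+r}2+\frac5q.$$

*Proof.* For $r'=\pm r$, the density of the $r'$-correlated Gaussian pair relative to the independent pair is
$$\frac1{\sqrt{1-r^2}}\exp\Big(\frac{2r'st-r^2(s^2+t^2)}{2(1-r^2)}\Big).$$
On the square $|s|,|t|\le\sqrt{6\ln q}$, its logarithm is $O(q^{-1/3}\ln q)$. For large $q$ the density therefore lies in $[\frac23,\frac43]$ there. Both laws give the complement of the square mass at most $4q^{-3}$. Hence
$$|\Gamma_{\pm r}(\mu,\mu')-\mu\mu'|\le\tfrac13\mu\mu'+4q^{-3}.$$

Set $\mu_a=\mathbb EF_a$ and $P_{ab}=\langle F_a,\mathbf A^{\otimes Q}F_b\rangle$. Then $P$ is a symmetric distribution. By Fact C.2, it satisfies the hypothesis of Lemma C.3 with $\beta=5q^{-3}$.

Let $Y$ be the resulting set, and let $G=\sum_{a\in Y}F_a$, with mean $\bar\mu$. The operator $\mathbf A^{\otimes Q}$ has norm at most $r$ on mean-zero functions. Also $\mathrm{Var}(G)\le\frac14$, since $G$ takes values in $[0,1]$. Thus
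$$P(Y^c\times Y)=\bar\mu(1-\bar\mu)-\langle G-\bar\mu,\mathbf A^{\otimes Q}(G-\bar\mu)\rangle\le\frac{1+r}4.$$
Lemma C.3 now gives the claim. ∎

### C.2 Proof of Proposition 4.1

Take the largest admissible $q\le K$, so that $q\ge K/64$. Adding $K-q$ isolated vertices to $H$ does not change $\mathrm{val}_H(\mathcal G)$, so we work with $H$ on $[q]$. Start from a unique game given by the UGC with
$$\zeta=\min\Big\{\frac\eta4,\ \frac{\kappa^2}{4kq^2}\Big\}.$$

**A weighted graph.** The nodes are the pairs $(v,x)$, where $v$ is a right vertex of the game and $x\in[q]^Q$. Write $(x\circ\pi)_j=x_{\pi(j)}$. Define a symmetric distribution $w$ on ordered pairs of nodes as follows.

1. Draw the left endpoint $u$ of a uniform edge, and then two independent uniform edges $(u,v)$ and $(u,v')$ at $u$.
2. Draw $x,y\in[q]^Q$ so that the pairs $(x_i,y_i)$ are independent uniform ordered edges of $H$.
3. Output the pair of nodes $(v,x\circ\pi_{uv})$ and $(v',y\circ\pi_{uv'})$.

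Since $q$ and $Q$ are constants, $w$ is computable in polynomial time. A *fractional labeling* gives each node $z$ a probability vector $\Psi(z)$ on $[q]$. Its value is $\sum_{z,z'}w(z,z')\Psi(z)^\top H\Psi(z')$.

**Completeness.** Suppose that $l$ satisfies a fraction $1-\zeta$ of the game. Give the node $(v,x)$ the label $x_{l(v)}$. With probability at least $1-2\zeta$, both sampled edges of the game are satisfied. The two nodes then receive $x_{l(u)}$ and $y_{l(u)}$, which are adjacent in $H$. So this labeling has value at least $1-\eta/2$.

**Soundness.** Suppose that the game has value at most $\zeta$, and fix any fractional labeling. Write $\Psi_{v,a}(x)=\Psi(v,x)_a$ and $F_{u,a}(x)=\mathbb E_{v\mid u}\Psi_{v,a}(x\circ\pi_{uv})$. As the two edges at $u$ are independent, the value of the labeling is
$$\mathbb E_u\sum_{a,b}H_{ab}\langle F_{u,a},\mathbf A^{\otimes Q}F_{u,b}\rangle.$$

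Call $u$ *influential* if $I_i^{\le k}(F_{u,a})\ge\kappa$ for some $i,a$. In that case fix such a pair and label $u$ with $i$. By convexity,
$$\mathbb E_{v\mid u}\,I^{\le k}_{\pi_{uv}^{-1}(i)}(\Psi_{v,a})\ge\kappa.$$
So for at least a fraction $\kappa/2$ of the edges at $u$, the index $\pi_{uv}^{-1}(i)$ belongs to
$$\mathcal L_v=\{j:\ I_j^{\le k}(\Psi_{v,b})\ge\kappa/2\text{ for some }b\}.$$
This list has at most $2kq/\kappa$ elements. Label each $v$ uniformly from $\mathcal L_v$, or arbitrarily if the list is empty.

If $u$ is influential with probability $p_0$, this labeling satisfies an expected fraction at least $p_0\kappa^2/(4kq)$ of the game. Hence $p_0\le1/q$. Applying Lemma C.4 to the other vertices $u$ shows that every fractional labeling has value at most
$$\frac{1+r}2+\frac6q.\tag{4}$$

**Removing weights and loops.** Steps of this kind are standard [Crescenzi et al., 2001]. We give a direct construction.

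Let $N$ be the number of nodes, and let $p$ be a prime to be chosen. Replace each node $z$ by the cloud $\{z\}\times\mathbb F_p^2$. Join $(z,s,t)$ to $(z',s',t')$ when
$$t+t'+ss'\in\{0,1,\dots,\lfloor p\,w(z,z')\rfloor-1\}\subseteq\mathbb F_p.$$
This relation is symmetric. Deleting its at most $Np^2$ loops gives the graph $\mathcal G$.

Let $\mathbf B$ be the $p^2\times p^2$ matrix of the relation between the clouds of $z$ and $z'$, before loops are deleted. Fourier expansion, with $\omega=e^{2\pi\mathrm i/p}$, gives
$$\mathbf B_{(s,t),(s',t')}=\sum_{j\in\mathbb F_p}c_j\,\omega^{jss'}\omega^{j(t+t')},\qquad|c_j|\le1,\quad|c_0-w(z,z')|\le1/p.$$
For $j\ne0$, the $j$-th term is $c_j$ times the tensor product of a matrix of norm $\sqrt p$ and a rank-one matrix of norm $p$. Distinct terms have orthogonal row spaces and orthogonal column spaces. Therefore $\|\mathbf B-c_0\mathbf 1\mathbf 1^\top\|\le p^{3/2}$. For all $Y,Y'\subseteq\mathbb F_p^2$, it follows that
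$$p^{-4}\Big|\mathbf 1_Y^\top\mathbf B\mathbf 1_{Y'}-w(z,z')|Y||Y'|\Big|\le2p^{-1/2}.\tag{5}$$

Given a map $\psi$ from the nodes of $\mathcal G$ to $[q]$, let $\Psi(z)$ be the distribution of its labels on the cloud of $z$. Put $\chi=3N^2q^2p^{-1/2}$. Sum (5) over pairs of clouds and pairs of labels, and account for the deleted loops. The number of edges sent to edges of $H$, divided by $p^4$, is then within $\chi$ of the value of $\Psi$. In the same way, $|m/p^4-1|\le\chi$. For $\chi\le\frac12$, we conclude that $\mathrm{val}_H(\psi)$ is within $4\chi$ of the value of $\Psi$.

Choose $p$ polynomial in $N$ so that $4\chi\le\min\{\eta/2,1/q\}$. In the completeness case, copying each label to its whole cloud gives $\mathrm{val}_H(\mathcal G)\ge1-\eta$. In the soundness case, (4) gives
$$\mathrm{val}_H(\mathcal G)\le\frac12+\frac{C_0}{2q^{1/3}}+\frac7q\le\frac12+C_1K^{-1/3}$$
for an absolute constant $C_1$. ∎

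### C.3 Proof of Theorem 4.2

Take $H$ from Proposition 4.1, and decrease $\eta$ so that the proposition applies and $\eta\le\rho$. Set
$$C=C_1+2,\qquad s=\tfrac12+C_1\rho,\qquad a=\tfrac12+C\rho,$$
where $a\le1$ for large $K$. Let $\mathbf M_\star=\gamma_0\mathbf 1\mathbf 1^\top+(1-\gamma_0)H$.

Joint arms are maps to $V(H)$, and $f(\mathbf x)=m\gamma_0+m(1-\gamma_0)\mathrm{val}_H(\mathbf x)$. Since $\gamma\,\mathrm{OPT}=m\gamma_0$ and $\alpha=\gamma+(1-\gamma)a$,
$$R_\alpha(T)=m(1-\gamma_0)\sum_{t=1}^T\big(a\,\mathrm{val}_H(\mathcal G)-\mathrm{val}_H(\mathbf x_t)\big).\tag{6}$$

Suppose that a learner as in the statement exists. Given $\mathcal G$, simulate it with zero noise, and accept if some $\mathbf x_t$ has $\mathrm{val}_H(\mathbf x_t)>s$. If $\mathrm{val}_H(\mathcal G)\le s$, we never accept.

If $\mathrm{val}_H(\mathcal G)\ge1-\eta$, then $1-\eta\le\mathrm{OPT}/m\le1$. Hence $\gamma_0\le\gamma\le\gamma_0+\eta$, and the learner's guarantee applies. Moreover, $a\,\mathrm{val}_H(\mathcal G)\ge a-\eta\ge s+\rho$. By (6), rejection implies $R_\alpha(T)\ge m(1-\gamma_0)\rho T$. This exceeds $\mathrm{poly}(n)\,T^{1-c}$ once $T$ is a large enough polynomial in $n$, so we accept with probability at least $2/3$.

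The simulation thus solves the NP-hard problem of Proposition 4.1 in randomized polynomial time, contradicting $\mathrm{NP}\not\subseteq\mathrm{BPP}$. ∎
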